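\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tsw}{t_\star}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\ut}{\underline{t}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}

\title[Uniqueness of optimal vaccination for an SIR epidemic]{Uniqueness and non-uniqueness of optimal vaccination\\ for an SIR epidemic with an ICU constraint}
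\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the vaccination of an SIR epidemic from a viable initial state, with a cost that is linear in the vaccination rate and in the prevalence, and with an upper bound on the prevalence (ICU constraint). Della Rossa, Freddi and Goreac proved that the optimal controls have at most one switch when the horizon $T$ is finite and exceeds the latest time $\bar t$ at which herd immunity can be reached. Uniqueness, conjectured by Behncke in the unconstrained case, was left open. We extend the one-switch structure to all optimal controls on all horizons. We prove uniqueness for all cost weights if $T\ge 8\bar t$, or if $T$ is at most the mean infectious period; the latter bound is sharp. For $T=\infty$ we give the optimal feedback in closed form. The conjecture itself is false: for a supercritical epidemic with small initial prevalence, with or without the constraint, uniqueness fails for suitable weights on a whole interval of horizons. As the initial prevalence tends to zero, the supremum of such horizons is asymptotic to $c_*\bar t$, for a universal constant $c_*>2.6$.
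\end{abstract}

\maketitle

\section{Introduction}

In many epidemic models the best vaccination campaign starts at once and runs at full capacity until it is stopped. What remains to be decided is when to stop. If each further day of vaccination is worth less than the previous one, it is enough to compare marginal cost and marginal benefit. Otherwise a short campaign and a long one can both be optimal. This paper studies which of the two situations occurs.

We work with the SIR model of Kermack and McKendrick (\cite{KM}) with vaccination,
\begin{equation}\label{eq:SIR}
\begin{cases}
s'(t)=-\beta s(t)i(t)-v(t)s(t),\\
i'(t)=\beta s(t)i(t)-\gamma i(t),\\
s(0)=s_0,\quad i(0)=i_0,
\end{cases}
\end{equation}
where $\beta,\gamma,s_0,i_0>0$ and $s_0+i_0\le1$. The control $v$ belongs to $\cV:=L^\infty((0,\infty);[0,v_M])$, with $v_M>0$. Given a horizon $T\in(0,\infty]$, weights $\lambda_v,\lambda_i\ge0$ not both zero, and a level $i_M\in(0,1]$ that represents the capacity of the intensive care units (ICU), problem $\cP^T$ is
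\begin{equation}\label{eq:problem}
\text{minimize }\int_0^T\big(\lambda_vv(t)+\lambda_ii(t)\big)\,dt
\quad\text{subject to }\ i(t)\le i_M\ \ \forall\,t\in[0,T).
\end{equation}
For $i_M=1$ the constraint is void. We always assume that the initial state is viable, that is, some control satisfies the constraint for all times. A natural time scale is
\begin{equation}\label{eq:tbar}
\bar t:=\sup_{v\in\cV}t_h(v),\qquad\text{where}\quad t_h(v):=\inf\{t\ge0\ \vert\ s^v(t)\le\gamma/\beta\}
\end{equation}
is the time at which the control $v$ leads to herd immunity.

The unconstrained problem was studied by Behncke (\cite{Behncke}), and the constrained one by Della Rossa, Freddi and Goreac (\cite{DFG}). The main theorem of the latter paper (\cite[Theorem 4.8]{DFG}) states that, if $\bar t<T<\infty$, every optimal control equals $v_M$ up to a switching time and $0$ afterwards. For $T=\infty$, at least one optimal control has this form (\cite[Theorem 5.7]{DFG}; see also \cite[Proposition 8.6]{DF}). Uniqueness is obtained in \cite{DFG} for $\bar t<T<\infty$ when $\lambda_v=0$ or $\lambda_i/\lambda_v$ is small enough, and for $T=\infty$ when $\lambda_i=0$. The general case is posed as an open problem in \cite[Subsection 4.3]{DFG}. It is reduced there to uniqueness for the unconstrained problem, a conjecture that \cite{DFG} traces to \cite[Remark 2]{Behncke}. We take the conjecture in the form given in \cite{DFG}.

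We show that the answer depends on the horizon.
\begin{itemize}[leftmargin=*]
\item For every $T\in(0,\infty]$, all optimal controls have the one-switch form (Theorem \ref{thm:structure}).
\item The optimal control is unique, for all weights, if $\gamma T\le1$, if $T\ge8\bar t$, or if $T\le\ut$. Here $\ut$ is the time of the epidemic peak under the shortest campaign that respects the constraint forever. It is also unique, for all horizons, if $\beta\lambda_v\le\frac{11}{6}\lambda_i$ (Theorem \ref{thm:unique}).
\item The conjecture is false, even for $T>\bar t$. If $s_0>\gamma/\beta$ and the other data are fixed, then, for small $i_0$, the horizons on which uniqueness fails for some weights fill the interval $(\ut,c_*\bar t\,)$, up to errors $O(1)$ at its left end and $o(\bar t\,)$ at its right end. The constant $c_*\in(2.6,8]$ is universal (Theorem \ref{thm:window}). Moreover, the bound $\gamma T\le1$ is sharp, and $\frac{11}{6}$ cannot be replaced by $2$ (Theorem \ref{thm:sharp}).
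\item For $T=\infty$ the optimal control is always unique, and it is given by an explicit feedback (Theorem \ref{thm:infinite}).
\end{itemize}

Switching curves for vaccination go back to Morton and Wickwire (\cite{MW}), and Laguzet and Turinici (\cite{LT}) found non-unique optimal policies. In those papers the control is the number of doses per unit time and each dose is charged. In \eqref{eq:problem} the charge is on the per capita rate, and the behavior is different: non-uniqueness occurs only on finite horizons. Comparison arguments in favor of early vaccination are used, for the final size of an age-structured epidemic, by Almeida, Ducasse and Paparelli (\cite{ADP}). We also borrow two classical devices: the cumulative prevalence as an independent variable, and the Riccati approximation of an epidemic close to threshold (\cite{KM,Kendall}).

Section \ref{sec:traj} contains a comparison principle and our main estimate, Proposition \ref{prop:key}, which restricts the times at which the cumulative prevalence can fail to be convex in the logarithm of the initial susceptible density. In Section \ref{sec:structure} we reduce \eqref{eq:problem} to the choice of a switching time. Sections \ref{sec:finite} and \ref{sec:infinite} treat the finite and the infinite horizon.

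\textbf{Notation}. The solution of \eqref{eq:SIR} is denoted by $(s^v,i^v)$. Controls that agree almost everywhere on $(0,T)$ are identified in $\cP^T$. The substitution
$$
(t,s,i,v)\mapsto(\gamma t,\ \beta s/\gamma,\ \beta i/\gamma,\ v/\gamma)
$$
reduces \eqref{eq:SIR} to the case $\beta=\gamma=1$, where now $(s_0,i_0)$ may be any point of $(0,\infty)^2$. If $\lambda_i>0$, the cost becomes a positive multiple of $\int(\kappa v+i)\,dt$, with
$$
\kappa:=\beta\lambda_v/\lambda_i .
$$
\emph{Theorems are stated in the original variables. Unless $\beta$ or $\gamma$ appears explicitly, everything else, including all proofs, is written for $\beta=\gamma=1$.} For $x>0$ we set
$$
\phi(x):=x-1-\log x,\qquad q(x):=|x-1|/\sqrt{x}.
$$

\section{Comparison and sensitivity of epidemic trajectories}\label{sec:traj}

We use the following facts from \cite[Theorem 2.1 and Lemma 2.5]{DFG}. For every $v\in\cV$ the solution is global and positive, $s^v$ decreases strictly to a limit smaller than $1$, and $i^v$ is integrable and tends to $0$. Moreover, $\bar t<\infty$.

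\subsection{A comparison principle}

\begin{lemma}\label{lem:comparison}
Let $T\in(0,\infty]$ and $v_1,v_2\in\cV$. Set $V_j(t):=\int_0^tv_j$ and $W_j(t):=\int_0^ti^{v_j}$, and suppose that $V_1\ge V_2$ on $[0,\infty)$.
\begin{enumerate}[leftmargin=*]
\item We have $W_1(T)\le W_2(T)$ and $\sup_{[0,T)}i^{v_1}\le\sup_{[0,T)}i^{v_2}$.
\item If $V_1\ne V_2$ somewhere in $(0,T)$, then $W_1(T)<W_2(T)$. If also $T<\infty$, then $i^{v_1}(T)<\sup_{[0,T)}i^{v_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_j:[0,W_j(\infty))\to[0,\infty)$ be the inverse of $W_j$, and let $Y_j(w):=i^{v_j}(t_j(w))$. Since $s^{v_j}=s_0e^{-V_j-W_j}$, we have
\begin{equation}\label{eq:clock}
t_j'=1/Y_j,\qquad Y_j'=s_0e^{-w-V_j(t_j)}-1 .
\end{equation}
On a compact subinterval of the common domain, $(t_2-t_1)'\le c\,(Y_1-Y_2)^+$ and $(Y_1-Y_2)'\le s_0v_M(t_2-t_1)^+$. Gr\"onwall's lemma, applied to $(t_2-t_1)^++(Y_1-Y_2)^+$, gives $t_2\le t_1$ and $Y_1\le Y_2$. As $t_2$ blows up at $W_2(\infty)$, we have $W_1(\infty)\le W_2(\infty)$, and \emph{(1)} follows.

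Since $V_1(t_1)\ge V_2(t_1)\ge V_2(t_2)$, the difference $Y_2-Y_1$ is nondecreasing by \eqref{eq:clock}. Under the assumption of \emph{(2)}, it is therefore bounded below by a positive constant on a left neighborhood of $\bar w:=W_1(T)$. If $T<\infty$, this gives $t_2(\bar w)<T$ and $Y_2(\bar w)>Y_1(\bar w)$. If $T=\infty$, it shows that $t_2$ stays bounded as $w\uparrow\bar w$, so that $\bar w<W_2(\infty)$.
\end{proof}

\subsection{Sensitivity of the uncontrolled epidemic}

In the rest of this section $(S,I)$ is the solution with $v=0$ and initial state $(s,i)\in(0,\infty)^2$. We set
$$
W(t;s,i):=\int_0^tI,\qquad P:=s\,\partial_sW,\qquad Q:=s\,\partial_sP,\qquad R:=i\,\partial_iW .
$$
Thus $Q$ is the second derivative of $W$ with respect to $\log s$. We also write
$$
a:=s-1,\quad k(t):=1-S(t),\quad H:=i+\phi(s),\quad z:=S(\infty),\quad\delta:=1-z .
$$
Then $I'=-kI$, $k'=SI$ and $I+\phi(S)=H=\phi(z)$, with $0<z<1$. Since $S=se^{-W}$, we have
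\begin{equation}\label{eq:W}
W'=I=i+s(1-e^{-W})-W .
\end{equation}
Differentiation with respect to the initial state gives
\begin{equation}\label{eq:PQR}
P'=-kP+s-S,\qquad Q'=-kQ+s-S(P-1)^2,\qquad R'=-kR+i,
\end{equation}
with zero initial values. In particular, $P,R>0$ for $t>0$. Let
$$
M:=\frac PI,\qquad U:=\frac{P-1}{I},\qquad r:=\frac{s-S}{I}.
$$
By \eqref{eq:PQR},
\begin{equation}\label{eq:MU}
M'=r,\qquad U(t)=-\frac1i+a\int_0^t\frac1I,\qquad \frac{Q(t)}{I(t)}=\int_0^t\frac{s-S(P-1)^2}{I},
\end{equation}
and $R=iI\int_0^t1/I$. Consequently,
\begin{equation}\label{eq:transport}
I=i-iP+aR .
\end{equation}
The function $r$ is increasing, because $1/r=1+(i-W)/(s(1-e^{-W}))$ decreases with $W$. Using $r'=S+kr$, one checks that $Q/I$ and $M+2\int_0^tr'M-kM^2$ both have derivative $r+2SM-SIM^2$. They vanish at $0$, so they coincide. Since $0\le\int_0^tr'M\le rM$, we obtain
\begin{equation}\label{eq:twosided}
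P-\frac{kP^2}{I}\ \le\ Q\ \le\ (1+2r)P-\frac{kP^2}{I}.
\end{equation}

We shall use the elementary inequalities
\begin{equation}\label{eq:elem}
\begin{aligned}
\tfrac12q(x)^2&\le\phi(x)\le\min\{q(x)^2,\tfrac12(x-1)^2\}&&\text{if }x\ge1,\\
\tfrac12(x-1)^2&\le\phi(x)\le\tfrac12q(x)^2&&\text{if }x\le1,
\end{aligned}
\end{equation}
and, with $\zeta:=-\log S$,
\begin{equation}\label{eq:zeta}
S\zeta\le k,\qquad S\zeta^2\le k^2 .
\end{equation}
If $s>1$, we set $\alpha:=q(s)=a/\sqrt s$, so that $\alpha^2<2H$. We denote by $\ell=\ell(s,i)$ the time of the peak, at which $S(\ell)=1$ and $I(\ell)=H$.

\begin{lemma}[estimates at the peak]\label{lem:peak}
Let $s>1$. Then
\begin{enumerate}[leftmargin=*]
\item $\ell\le\sqrt{2/i}\ \Theta/\cosh\Theta$, where $\Theta:=\arcosh\sqrt{H/i}$;
\item $a^{-2}\big(\log(H/i)-1\big)\le M(\ell)\le a\ell/\max\{\alpha^2,H\}$;
\item if $P(\ell)>1$, then $a>\frac56\delta$.
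\end{enumerate}
\end{lemma}

\begin{proof}
Before the peak, $S-1\ge\sqrt{2(H-I)}$ by \eqref{eq:elem}. Hence
$$
\ell\le\int_i^H\frac{dy}{y\sqrt{2(H-y)}}=\sqrt{2/H}\,\Theta,
$$
which is \emph{(1)}.

On $[0,\ell]$ we have $I-i=\phi(s)-\phi(S)\le a(s-S)$ and $0\le I'\le aI$. Therefore $M(\ell)=\int_0^\ell r\ge a^{-2}\int_i^H(1-i/y)\,dy/y$, which gives the lower bound in \emph{(2)}. For the upper bound, let $G:=((1+S)I+k^2)/S$. Direct differentiation gives
$$
G'=I^2/S,\qquad (kr/S)'=Gr-a .
$$
The function $kr/S$ vanishes at $0$ and at $\ell$, so $a\ell=\int_0^\ell Gr\ge G(0)M(\ell)$. Moreover, $G(0)\ge\alpha^2+i\ge\max\{\alpha^2,H\}$ by \eqref{eq:elem}.

To prove \emph{(3)}, suppose that $a\le\frac56\delta$. Since $\delta^2\le2H$, we have $b:=a/\sqrt{2H}\le\frac56$. Taking $x=S-1$ as integration variable, we find
$$
P(\ell)=H\int_1^s\frac{s-S}{SI^2}\,dS\le H\int_0^a\frac{(a-x)\,dx}{(H-x^2/2)^2}=b\artanh b\le\tfrac5{12}\log11<1 .\qedhere
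$$
\end{proof}

\subsection{Where convexity can fail}

For $s>1$ and $t\ge\ell$ we set $K(t):=\int_\ell^t1/I$. By \eqref{eq:twosided} we have $Q(\ell)/H\ge M(\ell)$, and \eqref{eq:MU} gives
\begin{equation}\label{eq:post}
U=U(\ell)+aK,\qquad \frac{Q(t)}{I(t)}\ge M(\ell)+sK(t)-\int_\ell^tU^2k' .
\end{equation}
The next three lemmas give three conditions under which $Q$ stays positive after the peak.

\begin{lemma}\label{lem:small}
If $s>1$ and $P(\ell)\le1$, then $Q(t)>0$ for every $t\ge\ell$.
\end{lemma}

\begin{proof}
For $y\in[i,H]$, let $\bar q(y)$ be the value of $q(S)$ at the time in $[0,\ell]$ at which $I=y$. For $0<y<i$, let $\bar q(y):=\alpha$. Then $\bar q\le\alpha$, and $\bar q(y)\le\sqrt{2(H-y)}$ by \eqref{eq:elem}. After the peak, instead, $k/\sqrt S=q(S)\ge\sqrt{2(H-I)}$. Since $S$ decreases, it follows that
$$
\sqrt{S(t)}\,K(t)\le\int_\ell^t\frac{\sqrt S}{I}\le\int_{I(t)}^H\frac{dy}{\bar q(y)y^2}.
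$$
The function $\alpha/\bar q-1$ is nonnegative and vanishes on $(0,i)$. Hence
\begin{align*}
\alpha\sqrt{S(t)}\,K(t)-\frac1{I(t)}
&\le\int_i^H\Big(\frac{\alpha}{\bar q(y)}-1\Big)\frac{dy}{y^2}-\frac1H\\
&=\int_0^\ell\frac{\alpha\sqrt S}{I}-\frac1i\le U(\ell)\le0 .
\end{align*}
This means that $S(aIK)^2\le s$. As $-1<P-1\le aIK$ and $S\le s$, we get $S(P-1)^2\le s$ on $[\ell,\infty)$. By \eqref{eq:MU}, $Q/I$ is nondecreasing there, and it is positive at $\ell$.
\end{proof}

\begin{lemma}\label{lem:short}
If $s>1$, $P(\ell)>1$ and $\ell<t\le1$, then $Q(t)>0$.
\end{lemma}

\begin{proof}
On $[\ell,t]$ the function $U$ is positive and increasing. By Lemma \ref{lem:peak}\emph{(2)} we have $U(\ell)\le M(\ell)\le a/H$, and so $M(\ell)=U(\ell)+1/H\ge\frac saU(\ell)$. Therefore \eqref{eq:post} yields
\begin{equation}\label{eq:short}
\frac{Q(t)}{I(t)}\ge U(t)\Big(\frac sa-\int_\ell^tUk'\Big).
\end{equation}
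By \eqref{eq:zeta}, $(\zeta/I)'=(H+k-S\zeta)/I\ge H/I$. Thus $HK\le\zeta/I$, and
$$
aKk'\le\frac aH\,S\zeta\le\frac{2a}{e\alpha^2}=\frac2e\cdot\frac sa .
$$
Lemma \ref{lem:peak}\emph{(2)} also gives $U(\ell)\le s\ell/a$. Since $k<1$, we conclude that
$$
\int_\ell^tUk'\le\frac sa\Big(\ell+\frac2e(t-\ell)\Big)<\frac sa,
$$
and the claim follows from \eqref{eq:short}.
\end{proof}

\begin{lemma}\label{lem:long}
If $s>1$, $P(\ell)>1$ and $t\ge8\ell$, then $Q(t)>0$.
\end{lemma}

\begin{proof}
Let $Z:=-\log z$, so that $H=Z-\delta$, and set
$$
w:=\delta(t-\ell)\ge7\delta\ell,\qquad\cK:=\delta HK(t),\qquad\rho:=\alpha/Z,\qquad\|f\|^2:=\int_\ell^tf^2k' .
$$
By \eqref{eq:post}, it is enough to prove that
\begin{equation}\label{eq:goal}
\sqrt{\delta H/s}\,\|U\|\le\sqrt{\cK}.
\end{equation}

\emph{Step 1: a lower bound on $\cK$.} After the peak,
$$
k'=(1-k)\int_k^\delta\frac{x\,dx}{1-x}\ge\frac{\delta^2-k^2}{2}.
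$$
Hence $k(\ell+u/\delta)\ge\delta\tanh(u/2)$ and $H/I(\ell+u/\delta)\ge\cosh^2(u/2)$ for $u\ge0$. Integrating, we get
\begin{equation}\label{eq:K}
\cK\ge\tfrac12(w+\sinh w).
\end{equation}

\emph{Step 2: an upper bound on $\|U\|$.} Let $h:=\delta Z/H-1$ and regard $F:=(1+h)I+k\zeta$ as a function of $\zeta\in[0,Z]$. Then
$$
F(0)=F(Z)=\delta Z,\qquad \frac{dF}{d\zeta}=k\Big(\frac{\zeta}{e^\zeta-1}-h\Big).
$$
Since $\zeta/(e^\zeta-1)$ is positive and decreases from $1$, it follows that $0<h<1$ and $F\ge\delta Z$. Let $\chi(t'):=t'-\ell$. Then $(\zeta/I+h\chi)'=F/I$, and so $\delta ZK\le\zeta/I+h\chi$. By \eqref{eq:zeta},
$$
(\delta Z)^2\|K\|^2\le\int_\ell^t\Big(\frac{S\zeta^2}{I}+2hS\zeta\chi+h^2k'\chi^2\Big)\le\delta^2K(t)+h\int_\ell^t(k\chi^2)' .
$$
The last integral is at most $\delta(t-\ell)^2$, and $hH=\delta-zZ\le\delta^2$ because $Z\ge\delta$. Therefore $\alpha^2\delta H\|K\|^2\le\rho^2(\cK+w^2)$. Moreover, $\|1\|^2\le\delta$, and $0<U(\ell)\le a\ell/(\alpha\sqrt H)$ by Lemma \ref{lem:peak}\emph{(2)}. The triangle inequality gives
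\begin{equation}\label{eq:U}
\sqrt{\delta H/s}\,\|U\|\le\delta\ell+\rho\sqrt{\cK+w^2}.
\end{equation}

\emph{Step 3: an upper bound on $\rho$.} We claim that
\begin{equation}\label{eq:rho}
1-\rho\ge\tfrac12\min\{1,e^{1/2-\delta\ell}\}.
\end{equation}
Let $\mu:=2H/Z^2$. The inequalities
$$
\frac{2H}{\delta Z}\le2-\mu,\qquad\frac{H^2}{Z^2}\le1-\mu
$$
hold, since they are equivalent to $zZ^2\le\delta^2$ and to $Z\le\sinh Z$, respectively. For $u\in[0,\delta\ell]$, evaluate $I$ and $q=q(S)$ at time $\ell-u/\delta$, and set $\varrho(u):=q/Z$ and $X:=q^2/(2H)$. Then $\varrho$ increases from $0$ to $\rho$, $\varrho^2=\mu X$, and $0<I\le H(1-X)$ by \eqref{eq:elem}. Since $S-1/S=q\sqrt{q^2+4}$, we obtain
\begin{align*}
\frac{d\varrho^2}{du}=\frac{I\,q\sqrt{q^2+4}}{\delta Z^2}
&\le\frac{2H}{\delta Z}(1-X)\sqrt{\mu X+X^2H^2/Z^2}\\
&\le(2-\mu)(1-X)\sqrt{\mu X+(1-\mu)X^2}.
\end{align*}
The last square root is at least $\varrho$. It is the geometric mean of $X$ and $X+\mu(1-X)$, so it is at most $\xi:=X+\mu(1-X)/2$. As $(2-\mu)(1-X)=2(1-\xi)$, we have
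$$
\frac{d\varrho^2}{du}\le2\xi(1-\xi),\qquad\varrho\le\xi\le1 .
$$
In particular $\varrho^2\le u/2$, so $\varrho\le\frac12$ for $u\le\frac12$. Where $\varrho\ge\frac12$, we have $\xi(1-\xi)\le\varrho(1-\varrho)$ and hence $d\varrho/du\le1-\varrho$. This proves \eqref{eq:rho}.

\emph{Step 4: conclusion.} Let $j=j(w):=w\sqrt{2/(w+\sinh w)}$. By \eqref{eq:K}, \eqref{eq:U} and $\delta\ell\le w/7$, inequality \eqref{eq:goal} follows from
\begin{equation}\label{eq:final}
\rho\sqrt{1+j^2}+j/7\le1 .
\end{equation}
Suppose that $w\le\frac72$. Then $\rho\le\frac12$. Using $w^3\ge12w-16$, we find
$$
\frac2{j^2}\ge\frac2w+\frac w6+\frac{w^3}{120}\ge\frac2w+\frac{4w}{15}-\frac2{15}\ge2\sqrt{\frac8{15}}-\frac2{15}>1.32 .
$$
So $j^2<1.52$, and the left-hand side of \eqref{eq:final} is less than $0.794+0.177<1$.

Suppose that $w\ge\frac72$. In this range $7+\cosh w\ge6w$, and therefore
$$
2(\log j)'=\frac2w-\frac{1+\cosh w}{w+\sinh w}\le\frac47-\frac67=-\frac27 .
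$$
Since $j(\frac72)<1.11$, we get $j\le1.11\,e^{1/2-w/7}$. With $c:=(1+j^2)^{-1/2}$ we have $(1-c)^2/j^2=c^2(1-c)/(1+c)$. On $[0,1]$ this function is maximal at $c=(\sqrt5-1)/2$, where it is less than $0.301^2$. Hence, by \eqref{eq:rho},
$$
1-c\,(1-j/7)\le(0.301+\tfrac17)\,j<\tfrac12e^{1/2-w/7}\le1-\rho,
$$
which is \eqref{eq:final}.
\end{proof}

\begin{prop}\label{prop:key}
If $t>0$ and $Q(t;s,i)\le0$, then
$$
s>1,\qquad P(\ell)>1,\qquad\max\{1,\ell\}<t<8\ell,\qquad P(t)>\tfrac{11}{6}.
$$
\end{prop}

\begin{proof}
By the last formula in \eqref{eq:MU}, there is $t_1\in(0,t)$ at which $S(P-1)^2\ge s$. Since $S<s$ and $P>0$, we have $P(t_1)>2$. Thus $U(t_1)>0$, which forces $a>0$. The lower bound in \eqref{eq:twosided} gives $t>\ell$. Lemmas \ref{lem:small}, \ref{lem:short} and \ref{lem:long} give, in turn, $P(\ell)>1$, $t>1$ and $t<8\ell$. Finally, $P'=a-k(P-1)$ and $k<\delta$. By Lemma \ref{lem:peak}\emph{(3)}, $P'>0$ whenever $P=\frac{11}{6}$, so $P$ cannot return to this level after $t_1$.
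\end{proof}

\section{Viability and structure of the optimal controls}\label{sec:structure}

For $\tau\in[0,\infty]$ let $v^\tau:=v_M1_{[0,\tau)}$. We denote by $(s_\tau,i_\tau)$ the state at time $\tau$ under the constant control $v^\infty$, and set
$$
\hat t:=t_h(v^\infty),\qquad H_\tau:=i_\tau+\phi(s_\tau).
$$
By \eqref{eq:SIR},
\begin{equation}\label{eq:Hprime}
\frac{dH_\tau}{d\tau}=-v_M(s_\tau-1).
\end{equation}
By Lemma \ref{lem:comparison}, $i_{\hat t}$ is the smallest peak that any control can achieve. Viability of the initial state therefore takes the following form, which is assumed from now on.

\begin{assumption}\label{ass:viable}
We have $i_{\hat t}\le i_M$.
\end{assumption}

The states from which the control $0$ respects the constraint forever form the \emph{safe set} of \cite[Theorem 3.5]{DFG},
$$
A:=\{(s,i)\ \vert\ i+\phi(\max\{s,1\})\le i_M\}.
$$
We define
$$
t_A:=\min\{\tau\ge0\ \vert\ (s_\tau,i_\tau)\in A\}\le\hat t,\qquad\ut:=t_h(v^{t_A}).
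$$
A control is \emph{feasible} if it satisfies the constraint on $[0,T)$. The function $\tau\mapsto\sup_{[0,T)}i^{v^\tau}$ is continuous and, by Lemma \ref{lem:comparison}, nonincreasing. Hence the $\tau\in[0,T]$ for which $v^\tau$ is feasible form an interval $[\tmin,T]$, with $\tmin\le t_A$. Since $i^v$ attains its maximum at $t_h(v)$,
\begin{equation}\label{eq:feasible}
\tau\in[\tmin,T]\ \text{ and }\ t_h(v^\tau)\le T\quad\Longrightarrow\quad\tau\ge t_A .
\end{equation}
In particular, $\tmin=t_A$ if $T\ge\bar t$.

Let $\cW_T(\tau):=\int_0^Ti^{v^\tau}$. If $z_\tau\in(0,1)$ is the solution of $\phi(z_\tau)=H_\tau$, then
\begin{equation}\label{eq:cW}
\cW_T(\tau)=\begin{cases}
\int_0^\tau i_\xi\,d\xi+W(T-\tau;s_\tau,i_\tau)&\text{if }\tau\le T<\infty,\\
\log(s_0/z_\tau)-v_M\tau&\text{if }\tau<T=\infty .
\end{cases}
\end{equation}
For positive weights, the cost of $v^\tau$ is a positive multiple of
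$$
\cJ(\tau):=\kappa v_M\tau+\cW_T(\tau).
$$

\begin{theorem}[structure on every horizon]\label{thm:structure}
Let $T\in(0,\infty]$ and let Assumption \ref{ass:viable} hold. Problem $\cP^T$ has an optimal control, and every optimal control equals $v^{\tsw}$ for some $\tsw\in[\tmin,T]$. If $\lambda_v=0$, then $\tsw=T$. If $\lambda_i=0$, then $\tsw=\tmin$.
\end{theorem}

\begin{proof}
We extend all controls by $0$ beyond $T$. If $\lambda_v=0$, Lemma \ref{lem:comparison} shows that $v^T$ is strictly better than any other control.

Let $\lambda_v>0$, let $v$ be a feasible control with finite cost, and set $\tau:=v_M^{-1}\int_0^Tv$. Lemma \ref{lem:comparison} applies with $v_1=v^\tau$ and $v_2=v$. Thus $v^\tau$ is feasible, and it has the same vaccination cost as $v$. If $\lambda_i>0$ and $v\ne v^\tau$, its total cost is strictly smaller. The optimal controls then correspond to the minimizers of $\cJ$ on $[\tmin,T]$. These exist, because $\cJ$ is continuous by \eqref{eq:cW} and $\cJ(\tau)\ge\kappa v_M\tau$.

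If $\lambda_i=0$, the same comparison shows that $v^{\tmin}$ is optimal, and that $\tau=\tmin$ for every optimal $v$. Suppose that such a $v$ differs from $v^\tau$. Then $\tau>0$, and the two controls differ already on $(0,\tau)$. By minimality of $\tmin$, the function $i^{v^\tau}$ equals $i_M$ at $t_1:=\min\{T,t_h(v^\tau)\}$, and $t_1\ge\tau$ because $\tau\le\hat t$. Lemma \ref{lem:comparison}\emph{(2)}, with horizon $t_1$, shows that $v$ is not feasible, a contradiction.
\end{proof}

\section{Uniqueness on a finite horizon}\label{sec:finite}

In this section $T<\infty$.

\subsection{Optimality conditions for the switching time}

The marginal benefit of vaccination is
$$
p_T(\tau):=P(T-\tau;s_\tau,i_\tau).
$$
This function is real analytic on a neighborhood of $[0,T]$, positive on $[0,T)$ and zero at $T$.

\begin{lemma}\label{lem:derivatives}
With $Q$ and $R$ evaluated at $(T-\tau;s_\tau,i_\tau)$, we have
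\begin{equation}\label{eq:derivatives}
\cW_T'=-v_Mp_T,\qquad\cJ'=v_M(\kappa-p_T),\qquad p_T'=-(s_\tau R+v_MQ).
\end{equation}
\end{lemma}

\begin{proof}
Write $(s,i)=(s_\tau,i_\tau)$. By \eqref{eq:cW} and \eqref{eq:transport},
$$
\cW_T'=i-I-(i+v_M)P+aR=-v_MP .
$$
Applying $s\,\partial_s$ to \eqref{eq:transport}, we get $\partial_tP=-iQ+sR+a\,i\,\partial_iP$. Therefore $p_T'=-\partial_tP-(i+v_M)Q+a\,i\,\partial_iP=-sR-v_MQ$.
\end{proof}

\begin{defn}
A horizon $T\in(0,\infty)$ is \emph{exceptional} if $\cP^T$ has more than one optimal control for some weights $(\lambda_v,\lambda_i)\ne(0,0)$. The set of exceptional horizons is denoted by $\cE$.
\end{defn}

\begin{prop}\label{prop:criterion}
We have $T\in\cE$ if and only if $p_T'(\tau)>0$ for some $\tau$ with $t_A\le\tau<T$. For each $T$, the optimal controls are finitely many, and there is more than one for at most finitely many values of $\kappa$.
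\end{prop}

\begin{proof}
By Theorem \ref{thm:structure}, only positive weights matter. If $T\in\cE$, then $\cJ$ is not strictly convex on $[\tmin,T]$. As $p_T$ is analytic and nonconstant, $p_T'(\tau)>0$ for some $\tau\in[\tmin,T)$. There $Q<0$, so $t_h(v^\tau)<T$ by Proposition \ref{prop:key}, and $\tau\ge t_A$ by \eqref{eq:feasible}.

Conversely, if such a $\tau$ exists, then $\cW_T$ is not convex on $[\tmin,T]$. Its convex envelope is then affine on a nondegenerate interval, at whose endpoints it agrees with $\cW_T$. The slope is negative, because $\cW_T$ is strictly decreasing. If $\kappa$ is chosen so that the slope is $-\kappa v_M$, both endpoints minimize $\cJ$.

The minimizers of the nonconstant analytic function $\cJ$ are finitely many. Let $\Delta_\kappa$ be the open interval between the smallest and the largest one. If $\tau$ and $\tau'$ are minimizers for $\kappa$ and $\kappa'$, adding the two minimality inequalities gives $(\kappa-\kappa')(\tau-\tau')\le0$. So the intervals $\Delta_\kappa$ are pairwise disjoint. If $\Delta_\kappa$ is neither empty nor equal to $(\tmin,T)$, then $p_T=\kappa$ at one of its endpoints and at one of its interior points. Hence it contains one of the finitely many zeros of $p_T'$.
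\end{proof}

We also need to know how vaccination moves the peak. Let $\theta_0$ be the positive root of $\theta\tanh\theta=1$, and let
$$
\Lambda:=\max_{\theta\ge0}\frac{\theta}{\cosh\theta}=\frac{\theta_0}{\cosh\theta_0}=0.66274\ldots
$$

\begin{lemma}\label{lem:peaktime}
Let $s_0>1$, and let $\pi(\tau):=t_h(v^\tau)$ for $\tau\in[0,\hat t\,]$.
\begin{enumerate}[leftmargin=*]
\item We have $\bar t=\max\pi\le v_M^{-1}\log s_0+\Lambda\sqrt{2/i_0}$.
\item If $\tau<\hat t$ and $p_{\pi(\tau)}(\tau)>1$, then $\pi$ is increasing on $[0,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $v\in\cV$, let $t:=t_h(v)$ and $\tau:=v_M^{-1}\int_0^tv$. Lemma \ref{lem:comparison}, applied to $v^\tau$ and $v1_{[0,t)}$, gives $s^{v^\tau}(t)\ge s^v(t)=1$, that is, $t_h(v^\tau)\ge t$. Since $t_h(v^\tau)=\hat t$ for $\tau\ge\hat t$, we get $\bar t=\max\pi$. The upper bound follows from $\pi(\tau)=\tau+\ell(s_\tau,i_\tau)$, from $\hat t\le v_M^{-1}\log s_0$, and from Lemma \ref{lem:peak}\emph{(1)}, since $i_\tau\ge i_0$.

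Let $g(\tau):=p_{\pi(\tau)}(\tau)$. Differentiating the identity $\cW_{\pi(\tau)}(\tau)+v_M\tau=\log s_0$, we find $H_\tau\pi'=v_M(g-1)$. At a point where $g=1$ we thus have $\pi'=0$, and so $g'=-(s_\tau R+v_MQ)$, evaluated at the peak. This is negative by \eqref{eq:twosided}. Hence $g$ can cross the level $1$ only downwards. If $g(\tau)>1$, then $g>1$ and $\pi'>0$ on $[0,\tau]$.
\end{proof}

\subsection{Sufficient conditions for uniqueness}

\begin{theorem}[uniqueness]\label{thm:unique}
Let $T<\infty$ and let Assumption \ref{ass:viable} hold. Problem $\cP^T$ has exactly one optimal control in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\gamma T\le1$;
\item $T\le\ut$;
\item $T\ge8\bar t$, which holds for every $T$ if $s_0\le\gamma/\beta$;
\item $\beta\lambda_v\le\frac{11}{6}\lambda_i$.
\end{enumerate}
In these cases, if both weights are positive, the switching time is the first $\tau\ge\tmin$ at which the marginal benefit $p_T$ is at most $\beta\lambda_v/\lambda_i$.
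\end{theorem}

\begin{proof}
By Theorem \ref{thm:structure} we may assume that both weights are positive. Suppose that $p_T'(\tau)\ge0$ at some $\tau\in[\tmin,T)$. By \eqref{eq:derivatives}, Proposition \ref{prop:key} applies at $(T-\tau;s_\tau,i_\tau)$. Thus $\tau<\hat t$ and, with $\ell=\ell(s_\tau,i_\tau)$,
$$
\max\{1,\pi(\tau)\}<T<\tau+8\ell\le8\bar t,\qquad p_{\pi(\tau)}(\tau)>1,\qquad p_T(\tau)>\tfrac{11}{6}.
$$
By \eqref{eq:feasible} we have $\tau\ge t_A$, and Lemma \ref{lem:peaktime}\emph{(2)} gives $T>\pi(\tau)\ge\pi(t_A)=\ut$.

Therefore, in cases \emph{(a)}--\emph{(c)}, $p_T'<0$ on $[\tmin,T)$. In case \emph{(d)}, $p_T'<0$ at every point of this interval at which $p_T=\kappa$. In all cases $\cJ'=v_M(\kappa-p_T)$ has positive derivative at each of its zeros in $[\tmin,T]$, so it has at most one zero. Since $\cJ'(T)>0$, the claim follows.
\end{proof}

\subsection{Failure of uniqueness}

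For $u,\theta\ge0$ let $m:=(u+\theta)\tanh\theta-1$ and
\begin{equation}\label{eq:Psi}
\Psi(u,\theta):=\frac{\sinh u\cosh u}{\cosh^2\theta}+m\tanh\theta+u+\theta-2m^2\tanh u .
\end{equation}
We define the universal constants
\begin{equation}\label{eq:cstar}
\sigma_*:=\sup\Big\{\frac{u+\theta}{\cosh\theta}\ \Big\vert\ u\ge0,\ \theta\ge\theta_0,\ \Psi(u,\theta)\le0\Big\},\qquad c_*:=\frac{\sigma_*}{\Lambda}.
\end{equation}

\begin{theorem}[exceptional horizons]\label{thm:window}
We have $2.6<c_*\le8$. Fix $\beta>\gamma>0$, $v_M>0$, $s_0\in(\gamma/\beta,1)$ and $i_M\in(0,1]$. There is $C>0$ such that, for every $\eta\in(0,1)$ and all sufficiently small $i_0>0$, Assumption \ref{ass:viable} holds and
\begin{equation}\label{eq:window}
\big[\,\ut+C,\ (c_*-\eta)\,\bar t\ \big]\ \subseteq\ \cE\ \subseteq\ \big(\,\ut,\ (c_*+\eta)\,\bar t\ \big).
\end{equation}
As $i_0\to0$, we have $\ut=O(\log(1/i_0))$, while $\bar t$ is of exact order $i_0^{-1/2}$.
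\end{theorem}

\begin{remark}
Taking $i_M=1$ and $T=2\bar t$, we obtain unconstrained problems with more than one optimal control that satisfy the condition $T>\bar t$ of \cite[Assumption 4.2]{DFG}. This disproves the conjecture. A numerical evaluation of \eqref{eq:cstar}, which is not used below, gives $c_*\approx2.63$.
\end{remark}

\begin{lemma}\label{lem:Psi}
We have $c_*>2.6$. For every $\sigma\in(0,\sigma_*)$ there are $u>0$ and $\theta\ge\theta_0$ such that $u+\theta=\sigma\cosh\theta$ and $\Psi(u,\theta)<0$.
\end{lemma}

\begin{proof}
Take $u=2.7$ and $\theta=1.55>\theta_0$. The first two terms of \eqref{eq:Psi} are less than $9.14$ and $2.64$, while $2m^2\tanh u>16.4$. Hence $\Psi<0$ and $\sigma_*\ge4.25/\cosh1.55>1.726>2.6\,\Lambda$.

Now let $u\ge0$, $\theta\ge\theta_0$ and $\Psi(u,\theta)\le0$, and write $y:=\tanh\theta$. Here $m\ge0$, so $\Psi\le0$ forces $u>0$ and $m>0$. Since $u+\theta=(m+1)/y$, it also gives $2m\tanh u>y+1/y$. With $m_\theta=y+(u+\theta)(1-y^2)$ and $u+\theta>m$, we obtain
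$$
\partial_\theta\Psi\le m_\theta(y-4m\tanh u)+m(1-y^2)+1\le-\frac{2m_\theta}{y}+m(1-y^2)+1<0 .
$$
Thus $\Psi(u,\cdot)$ is strictly negative on $(\theta,\infty)$. On this half-line, $\theta'\mapsto(u+\theta')/\cosh\theta'$ takes every value in $(0,(u+\theta)/\cosh\theta)$. The claim follows from the definition of $\sigma_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
All limits are taken as $i_0\to0$. We write $f\asymp g$ if $f/g$ lies between two positive constants that depend only on the fixed data. Let $\eps:=\sqrt{2i_{\hat t}}$. Since $\hat t\le v_M^{-1}\log s_0$, we have
\begin{equation}\label{eq:order}
i_\tau\asymp i_0\asymp\eps^2\qquad\text{for }\tau\in[0,\hat t\,].
\end{equation}
In particular, Assumption \ref{ass:viable} holds for small $i_0$. Moreover, $H_{t_A}=\min\{i_M,H_0\}\asymp1$, and Lemma \ref{lem:peak}\emph{(1)} gives $\ut=O(\log(1/i_0))$.

\emph{Step 1: the limit near the threshold.} By \eqref{eq:W}, the function $\omega:=\eps^{-1}W(2\sigma/\eps;1+\eps b,\nu\eps^2/2)$ solves
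$$
\partial_\sigma\omega=\nu+\frac2{\eps^2}\big[(1+\eps b)(1-e^{-\eps\omega})-\eps\omega\big],\qquad\omega|_{\sigma=0}=0 .
$$
The right-hand side extends analytically to $\eps=0$, where it equals $\nu+2b\omega-\omega^2$. Hence, as $(\eps,\nu)\to(0,1)$, the function $\omega$ and its derivatives in $(\sigma,b,\nu)$ converge, locally uniformly in $\sigma\ge0$ and $b\ge0$. With $b=\sinh\theta$ and $u:=\sigma\cosh\theta-\theta$, the limit of $\omega$ is
$$
\omega^0=\sinh\theta+\cosh\theta\tanh u .
$$
At fixed $\sigma$ we have $\partial_\theta u=\sigma\sinh\theta-1=m$ and $\partial_\theta m=u+\theta$. Therefore
$$
\omega^0_b=1+\tanh\theta\tanh u+\frac{m}{\cosh^2u},\qquad\omega^0_{bb}=\frac{\Psi(u,\theta)}{\cosh\theta\cosh^2u},
$$
where \eqref{eq:Psi} is used also for $u<0$.

We parametrize $\tau\in[0,\hat t\,]$ by $\theta\ge0$ through $s_{\tau(\theta)}=1+\eps\sinh\theta$. For bounded $\theta$ we have $\hat t-\tau(\theta)=O(\eps)$, so $2i_{\tau(\theta)}/\eps^2\to1$. Also $H_{\tau(\theta)}=O(\eps^2)$, so $\tau(\theta)\ge t_A$ for small $i_0$. Let $T=2\sigma/\eps$, and note that $\eps\tau\to0$. Since $P=s\,\omega_b$, $Q=s\,\omega_b+s^2\omega_{bb}/\eps$ and $R=\eps\nu\,\omega_\nu$, formula \eqref{eq:derivatives} gives
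\begin{equation}\label{eq:limit1}
p_T(\tau(\theta))\to\omega^0_b,\qquad\eps\,p_T'(\tau(\theta))\to-\frac{v_M\Psi(u,\theta)}{\cosh\theta\cosh^2u},
\end{equation}
locally uniformly in $\sigma>0$ and $\theta\ge0$. The peak is determined by $\eps\omega=\log(1+\eps b)$, which in the limit reads $u=0$. Since $\partial_\sigma\omega^0>0$, the epidemic that starts from $(s_{\tau(\theta)},i_{\tau(\theta)})$ satisfies
\begin{equation}\label{eq:limit2}
\eps\ell/2\to\theta/\cosh\theta,\qquad P(\ell)\to\theta\tanh\theta,
\end{equation}
locally uniformly in $\theta\ge0$ (with $\ell=0$ if $\theta=0$). On the whole range of $\theta$, Lemma \ref{lem:peak}\emph{(1)}, \eqref{eq:elem} and \eqref{eq:order} give
\begin{equation}\label{eq:tail}
\eps\ell\le c_0\,\frac{\Theta}{\cosh\Theta},\qquad\cosh^2\Theta=1+\frac{\phi(s_\tau)}{i_\tau}\ge1+\frac{\sinh^2\theta}{s_0}.
\end{equation}
So $\eps\ell$ is small for large $\theta$, uniformly in $i_0$. By Lemma \ref{lem:peaktime}\emph{(1)} we conclude that
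\begin{equation}\label{eq:tbarlimit}
\eps\bar t/2\to\Lambda .
\end{equation}

\emph{Step 2: horizons of order $1/\eps$.} Let $0<\sigma_1<\sigma_2<\sigma_*$. By Lemma \ref{lem:Psi}, \eqref{eq:limit1} and Proposition \ref{prop:criterion}, each point of $[\sigma_1,\sigma_2]$ has a neighborhood on which $2\sigma/\eps\in\cE$ for all small $i_0$. By compactness,
\begin{equation}\label{eq:large}
[2\sigma_1/\eps,\ 2\sigma_2/\eps]\subseteq\cE\qquad\text{for small }i_0 .
\end{equation}
Together with \eqref{eq:tbarlimit} and Theorem \ref{thm:unique}\emph{(c)}, this shows that $c_*\le8$.

\emph{Step 3: shorter horizons.} Let $N\ge2$, and let $\tau<\hat t$ be such that $H_\tau\ge Ni_\tau$. Consider the uncontrolled epidemic that starts from $(s_\tau,i_\tau)$, and let $t_1>\ell$ be the time at which $I=H/2$. Since $H\le H_0$ is bounded, $S$ stays in a fixed compact subset of $(0,\infty)$, on which $|S-1|\asymp\sqrt{\phi(S)}$. Hence, with constants independent of $N$,
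$$
a\asymp k(t_1)\asymp\sqrt H,\qquad r(t_1)\asymp\frac1{\sqrt H},\qquad t_1-\ell\asymp\int_{H/2}^H\frac{dy}{y\sqrt{H-y}}\asymp\frac1{\sqrt H}.
$$
By Lemma \ref{lem:peak}\emph{(2)}, $P(t_1)\ge\frac H2M(\ell)\ge c_1(\log N-1)$. If $P(t_1)\ge1$, then \eqref{eq:transport} gives $R\le HP/a$ at $t_1$, and the upper bound in \eqref{eq:twosided} yields
$$
s_\tau R+v_MQ\le\frac{P}{\sqrt H}\,(c_2-c_3P)\qquad\text{at }t_1,
$$
with positive constants $c_1,c_2,c_3$. We fix $N$, depending only on the fixed data, so large that $P(t_1)\ge1$ and the right-hand side is negative. By Proposition \ref{prop:criterion}, $T(\tau):=\tau+t_1$ is then exceptional, provided that $\tau\ge t_A$.

On $[t_A,\hat t\,]$ the ratio $H_\tau/i_\tau$ decreases from a value of order $1/i_0$ to $1$. Let $\tau_N$ be the point at which it equals $N$. The function $T(\cdot)$ is continuous on $[t_A,\tau_N]$. Since $H_{t_A}\asymp1$, we have $T(t_A)\le\ut+C$. Since $H_{\tau_N}\le N\eps^2/2$, we have $T(\tau_N)\ge2\sigma_1/\eps$ for a small fixed $\sigma_1>0$. Therefore $[\,\ut+C,2\sigma_1/\eps]\subseteq\cE$. With \eqref{eq:tbarlimit} and \eqref{eq:large}, this proves the first inclusion in \eqref{eq:window}.

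\emph{Step 4: the second inclusion.} By Theorem \ref{thm:unique}, $\cE\subseteq(\ut,8\bar t\,)$. If the inclusion fails, then along a sequence $i_0\to0$ there are $T\in\cE$ with $\eps T/2\to\sigma\in(\sigma_*,8\Lambda]$. Choose $\tau<T$ with $p_T'(\tau)>0$. By Proposition \ref{prop:key}, we have $\tau=\tau(\theta)$ for some $\theta>0$, and
$$
\ell<T-\tau<8\ell,\qquad P(\ell)>1 .
$$
Thus $\eps\ell$ is bounded away from $0$, and $\theta$ is bounded by \eqref{eq:tail}. We pass to a subsequence along which $\theta$ converges. By \eqref{eq:limit1} and \eqref{eq:limit2}, the limit satisfies $u\ge0$, $\theta\ge\theta_0$ and $\Psi(u,\theta)\le0$. Then $\sigma\le\sigma_*$, a contradiction.
\end{proof}

We next examine the constants in cases \emph{(a)} and \emph{(d)} of Theorem \ref{thm:unique}.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item If $1<\gamma T<\infty$, there are $\beta$, $v_M$, $s_0$ and $i_0$ for which $T$ is an exceptional horizon of the unconstrained problem.
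\item Let $\beta\lambda_v=2\lambda_i>0$, $v_M>0$ and $\gamma/\beta<s_0<1$. For every sufficiently small $i_0$ there are $i_M$, satisfying Assumption \ref{ass:viable}, and $T>\bar t$ such that $\cP^T$ has more than one optimal control.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(1)} Let $\xi>1/T$ and $(s,i)=(n\xi,e^{-n})$. By \eqref{eq:W}, for large $n$ the function $W$ reaches a fixed level $c>0$ at time
$$
\int_0^c\frac{dw}{e^{-n}+n\xi(1-e^{-w})-w}.
$$
This time tends to $1/\xi$ as $n\to\infty$. Indeed, for small $\eta>0$ and large $n$, the denominator lies between $e^{-n}+(1-\eta)n\xi w$ and $e^{-n}+n\xi w$ on $[0,\eta]$, and the integral over $[\eta,c]$ is $O(1/n)$. After that time, $n\xi(1-e^{-c})\le W'+W\le n\xi+1$. Letting $n\to\infty$ and then $c\to\infty$, we get
$$
\tfrac1nW(T;n\xi,e^{-n})\to f(\xi):=\xi\big(1-e^{1/\xi-T}\big).
$$
As $\xi\downarrow1/T$,
$$
(\xi\partial_\xi)^2f=\xi\big[1-e^{1/\xi-T}(1-\xi^{-1}+\xi^{-2})\big]\to1-T<0 .
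$$
So $f$ is not convex in $\log\xi$. Pointwise limits preserve convexity, hence $Q(T;s,i)<0$ for some $(s,i)$. We take this point as normalized initial state, which is possible if $\beta/\gamma\ge s+i$. For large $v_M$ we have $p_T'(0)>0$ by \eqref{eq:derivatives}. In the unconstrained problem $t_A=0$, so Proposition \ref{prop:criterion} gives $T\in\cE$.

\emph{(2)} We use Step 1 of the previous proof, with $T=2\sigma/\eps$ and $\kappa=2$. The function $\cJ$ does not depend on $i_M$. It is increasing on $[\hat t,T]$, because there $s_\tau\le1$, and so $p_T<1$ by \eqref{eq:MU}. Since $d\tau/db=-\eps/(s_\tau(i_\tau+v_M))$, formulas \eqref{eq:derivatives} and \eqref{eq:limit1} give, locally uniformly in $\theta\ge0$,
$$
\frac{\cJ(\tau(\theta))-\cJ(\hat t\,)}{\eps}\to\psi(\theta)-\psi(0),\qquad\psi:=\omega^0-2b=\cosh\theta\,(\tanh u-\tanh\theta).
$$
Fix $\theta_1>\theta_0$. For $\sigma=2\Lambda$ we have $\psi(\theta_0)=0<\psi(\theta_1)$. For $\sigma>2\Lambda$ we have $u>\theta$, and so $0<\psi(\theta)<e^{-\theta}$, for every $\theta\ge0$. We can therefore choose $\sigma$ slightly larger than $2\Lambda$, and then $\theta_2>\theta_1$, such that
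$$
\psi(\theta_2)<\min_{[0,\theta_1]}\psi<\psi(\theta_1).
$$
For small $i_0$ we then have $T>\bar t$ and
$$
\cJ(\tau(\theta_2))<\cJ_*:=\min_{[\tau(\theta_1),T]}\cJ<\cJ(\tau(\theta_1)).
$$
Let $\tilde\tau$ be the largest point of $(\tau(\theta_2),\tau(\theta_1))$ at which $\cJ=\cJ_*$, and set $i_M:=H_{\tilde\tau}$. By \eqref{eq:Hprime}, Assumption \ref{ass:viable} holds and $\tmin=t_A=\tilde\tau$. The minimum of $\cJ$ on $[\tilde\tau,T]$ is attained both at $\tilde\tau$ and in $(\tau(\theta_1),T]$.
\end{proof}

\section{The infinite horizon problem}\label{sec:infinite}

For $T=\infty$ the marginal benefit is an explicit function of the state. For $\kappa\ne1$ and $x$ strictly between $1$ and $\kappa$, let
$$
\Sigma_\kappa(x):=\phi\Big(\frac{x-\kappa}{1-\kappa}\Big)-\phi(x).
$$
In terms of $x=\beta s/\gamma$ and $y=\beta i/\gamma$, we define the set of states
$$
D_\kappa:=\begin{cases}
\{x\le\kappa\}\cup\{\kappa<x<1,\ y\le\Sigma_\kappa(x)\}&\text{if }0<\kappa<1,\\
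\{x\le1\}&\text{if }\kappa=1,\\
\{x\le1\}\cup\{1<x<\kappa,\ y\ge\Sigma_\kappa(x)\}&\text{if }1<\kappa<\infty .
\end{cases}
$$
We let $D_0$ be empty (case $\lambda_v=0$) and $D_\infty$ be the set of all states (case $\lambda_i=0$).

\begin{theorem}[uniqueness and feedback synthesis]\label{thm:infinite}
Let Assumption \ref{ass:viable} hold, let $(\lambda_v,\lambda_i)\ne(0,0)$, and set $\kappa=\beta\lambda_v/\lambda_i\in[0,\infty]$. Problem $\cP^\infty$ has exactly one optimal control, and it satisfies
\begin{equation}\label{eq:feedback}
v(t)=\begin{cases}
0&\text{if }(s(t),i(t))\in A\cap D_\kappa,\\
v_M&\text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Here $\tmin=t_A$, and $A$ is invariant under the control $0$. The cases $\kappa=0$ and $\kappa=\infty$ thus follow from Theorem \ref{thm:structure}.

Let $0<\kappa<\infty$. By \eqref{eq:Hprime}, $dz_\tau/d\tau=v_Mz_\tau(s_\tau-1)/(1-z_\tau)$. Hence \eqref{eq:cW} gives
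$$
\cJ'=v_M(\kappa-p_\infty),\qquad p_\infty(\tau):=1+\frac{s_\tau-1}{1-z_\tau},
$$
and a further differentiation gives
$$
p_\infty'(\tau)=-\frac{s_\tau}{1-z_\tau}\Big[i_\tau+v_M\Big(1-\frac{q(s_\tau)^2}{q(z_\tau)^2}\Big)\Big].
$$
If $s_\tau\le1$, then $q(s_\tau)<q(z_\tau)$ because $z_\tau<s_\tau$. If $s_\tau>1$, then $q(s_\tau)^2\le2\phi(s_\tau)<2\phi(z_\tau)\le q(z_\tau)^2$ by \eqref{eq:elem}. So $p_\infty'<0$, and $\cJ$ is strictly convex. By Theorem \ref{thm:structure} the optimal control is unique, and $\tsw$ is the first $\tau\ge t_A$ at which $p_\infty(\tau)\le\kappa$.

For a state $(s,i)$, with $z\in(0,1)$ given by $\phi(z)=i+\phi(s)$, this inequality reads
\begin{equation}\label{eq:stop}
s-\kappa\le(1-\kappa)z .
\end{equation}
For $\kappa=1$ it says that $s\le1$. For $\kappa\ne1$ it holds if $s\le\min\{1,\kappa\}$, and fails if $s\ge\max\{1,\kappa\}$. In between, $z_*:=(s-\kappa)/(1-\kappa)$ lies in $(0,1)$, and \eqref{eq:stop} means that $z\ge z_*$ if $\kappa<1$, and that $z\le z_*$ if $\kappa>1$. As $\phi$ decreases on $(0,1)$, condition \eqref{eq:stop} is equivalent to $(s,i)\in D_\kappa$.

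By Lemma \ref{lem:comparison}, $(s_\tau,i_\tau)\in A$ exactly when $\tau\ge t_A$. Thus $\tsw$ is the first time at which the state lies in $A\cap D_\kappa$. Under the control $0$ the state remains in this set, since $z$ is constant and $s$ decreases. This proves \eqref{eq:feedback}.
\end{proof}

\begin{remark}
On a finite horizon $T>\bar t$, \cite[Proposition 4.12]{DFG} shows that the optimal control for $\lambda_i=0$ remains optimal when $\lambda_i/\lambda_v$ is small enough. On the infinite horizon, the proof above gives the exact range: this happens if and only if $\kappa\ge p_\infty(t_A)$.
\end{remark}

\section{Conclusions}

For the linear cost \eqref{eq:problem} and a viable initial state, we have obtained the following picture.
\begin{itemize}[leftmargin=*]
\item On every horizon, each optimal campaign starts at once, runs at the maximal rate, and is never resumed after it stops.
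\item The optimal campaign is unique for all choices of the remaining data if and only if $\gamma T\le1$ or $T=\infty$. In the second case it is given by the feedback \eqref{eq:feedback}.
\item For given data, several optimal campaigns can exist only if
$$
\max\{1/\gamma,\ \ut\}<T<8\bar t\qquad\text{and}\qquad\beta\lambda_v>\tfrac{11}{6}\lambda_i>0,
$$
and then only for finitely many ratios $\lambda_v/\lambda_i$. If $s_0>\gamma/\beta$ and $i_0\to0$ with the other data fixed, the supremum of the exceptional horizons is asymptotic to $c_*\bar t$.
\end{itemize}
We do not claim that the constants $8$ and $\frac{11}{6}$ are optimal. The best universal constants lie in $[c_*,8]$ and in $[\frac{11}{6},2]$, respectively. We also leave open whether a problem can have more than two optimal controls.

\begin{thebibliography}{9}

\bibitem{ADP}
L.~Almeida, R.~Ducasse, and E.~Paparelli.
Optimizing vaccine allocation in an age-structured SIR model.
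arXiv:2605.18256, 2026.

\bibitem{Behncke}
H.~Behncke.
Optimal control of deterministic epidemics.
\emph{Optimal Control Appl. Methods}, 21(6):269--285, 2000.

\bibitem{DF}
M.~Della Rossa and L.~Freddi.
Pattern-preserving optimal control problems with increasing time horizon.
arXiv:2506.09970, 2025.

\bibitem{DFG}
M.~Della Rossa, L.~Freddi, and D.~Goreac.
Optimality of vaccination for an SIR epidemic with an ICU constraint.
\emph{J. Optim. Theory Appl.}, 204(1), 2025.
Statement numbers refer to arXiv:2407.08425.

\bibitem{Kendall}
D.~G. Kendall.
Deterministic and stochastic epidemics in closed populations.
In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~4, pages 149--165, 1956.

\bibitem{KM}
W.~O. Kermack and A.~G. McKendrick.
A contribution to the mathematical theory of epidemics.
\emph{Proc. Roy. Soc. London Ser. A}, 115:700--721, 1927.

\bibitem{LT}
L.~Laguzet and G.~Turinici.
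Global optimal vaccination in the SIR model: properties of the value function and application to cost-effectiveness analysis.
\emph{Math. Biosci.}, 263:180--197, 2015.

\bibitem{MW}
R.~Morton and K.~H. Wickwire.
On the optimal control of a deterministic epidemic.
\emph{Adv. in Appl. Probab.}, 6(4):622--635, 1974.

\end{thebibliography}

\end{document}
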